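# How Many Dual Feasible Functions Does a Lower Bound for Routing and Location Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In `Bin-Packing`, one well-chosen Dual Feasible Function (DFF) attains the Column Generation (CG) bound. Porumbel and Goncalves extended DFF bounds to routing and location, where columns have unequal costs, and applied the same function to all clients. We ask how many functions such a bound must combine to be sure of reaching a fraction $\rho$ of the bound given by all DFFs together. The latter is the CG bound when columns may serve a client repeatedly. For one integer capacity $Q$ and no limit on the number of routes or medians, the answer has two sharp thresholds. Two functions reach $\rho=2/3$, but any larger fixed $\rho$ needs $\Omega(Q)$ functions. With $O(Q\log^2Q)$ functions one reaches $6/7$, but any larger fixed $\rho$ needs $\Omega(Q^2)$. For large $Q$ and $\rho=1-\varepsilon$ with $1/Q\le\varepsilon\le1/4$, the number is $\exp\Theta(\varepsilon^{-1}\log(2+\varepsilon Q))$. Our lists of functions do not depend on the instance, while our impossibility results also hold for data-dependent functions. The same estimates give the number of inequalities needed to approximate the master knapsack polytope in its original space.

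*Keywords:* Dual Feasible Functions, Column Generation, Worst-Case Analysis, Master Knapsack Polytope, Routing, Location

## 1. Introduction

DFFs are a standard source of lower bounds for cutting and packing; see [11, 7, 5, 13] or the survey [4]. Given an integer capacity $Q$, a *pattern* is a multiset of sizes from $[1..Q]$ with sum at most $Q$. A function $f:[0..Q]\to[0,1]$ with $f(0)=0$ is a DFF if

$$\sum_{i=1}^k f(x_i)\le 1\quad\text{for every pattern } x_1,\dots,x_k. \tag{$\star$}$$

A data-dependent DFF only needs to satisfy $(\star)$ on the quantities of one instance. Extended by zero, it is a DFF in the above sense, so our definition covers both kinds.

Porumbel and Goncalves [12] showed how to use $(\star)$ when column costs depend on distances. Their dual values add distance terms to multiples of $f(q_i)$, where $q_i$ is the quantity requested by client $i$. They tried about 300 functions, one at a time, and remarked that trying more could improve the bounds.

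There is a structural reason to expect that one function, however well chosen, is not enough. A `Bin-Packing` instance has one pool of items, and an optimal dual solution for this pool is itself a DFF. In routing and location, distance separates the clients into many pools, and each pool may call for a different function. We therefore let a bound combine a whole list of DFFs, with separate multipliers for each route or median, and we ask how long the list has to be.

Table 1 gives the answer. Accuracy is measured against the bound obtained from all DFFs together, for one capacity constraint and no limit on the number of columns. Proposition 1 gives the guarantee when there is such a limit.

| Required accuracy $\rho$ | Number of DFFs | Proved in |
|---|---|---|
| $\rho\le 2/3$ | at most $2$ | Proposition 2 |
| $2/3<\rho\le 4/5$ | $\Theta(Q)$ | Theorems 1, 4 |
| $4/5<\rho\le 6/7$ | $\Omega(Q)$ and $O(Q\log^2Q)$ | Theorems 2, 4 |
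| $\rho>6/7$ | $\Omega(Q^2)$ | Theorem 4 |
| $\rho=1-\varepsilon$, $\ 1/Q\le\varepsilon\le 1/4$ | $\exp\Theta\big(\varepsilon^{-1}\log(2+\varepsilon Q)\big)$ | Theorems 3, 5 |

*Table 1: In the first four rows, $\rho$ is fixed and $Q\to\infty$. In the last row, the constants are absolute and $Q$ exceeds an absolute constant.*

Earlier worst-case analyses concern particular functions or families in `Bin-Packing`. The bound $L_2$ of Martello and Toth [11] has ratio $2/3$. Fekete and Schepers [7] reach the asymptotic ratio $3/4$ with a family that has one size parameter, and hence $O(Q)$ members; see also [5, 13]. We know of no larger proven ratio for such a family. Table 1 raises it to $4/5$, and to $6/7$ with an extra factor $\log^2Q$. It also shows that no family with $o(Q^2)$ members can guarantee a constant above $6/7$.

The closest polyhedral work is the following. Shim, Chopra and Cao [14] measure the loss caused by deleting a facet of the master knapsack polytope, and find a worst-case factor of $3/2$. The case $k=2$ of our Theorem 4 reflects the same phenomenon. Faenza and Sanità [6] prove that 0/1 knapsack polytopes have no polynomial-size approximation scheme in the original space. They also give a general upper bound by rounding coefficients. For DFFs, rounding the values of a monotone function gives lists of size $Q^{O(\varepsilon^{-1}\log(1/\varepsilon))}$; the last row of Table 1 improves this to the optimal order. Köppe and Wang [9] prove density results for general DFFs, which do not count the functions needed.

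Section 2 sets up the model and gives the two-function bound. Section 3 constructs lists with few parameters, including the list for $6/7$. Section 4 treats arbitrary accuracy. Section 5 builds the routing and location instances that require many functions, and Section 6 concludes.

## 2. Routing and Location Bounds with Several DFFs

### 2.1. Problem Definition and Column Generation Model

Each client $i$ has a quantity $q_i\in[1..Q]$ and a covering demand $b_i\ge0$. Service is provided by *supports* $r$, which are medians or routes. A support has a cost $c_r\ge0$, service costs $d_{ir}\ge0$ and service limits $u_{ir}\in\mathbb Z_+\cup\{\infty\}$. A column is a pair $(r,\mathbf a)$, where $\mathbf a$ is integer, $0\le a_i\le u_{ir}$ and $\sum_i a_iq_i\le Q$.

- In **location**, $r$ is a median, $c_r$ is a fixed cost $F$, and $d_{ir}$ is a distance. `Capacitated` $p$-`Median` is the case $F=0$. As in [12], a site may host several medians.
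- In **routing**, $r$ is a closed walk through the depot, $c_r$ is $F$ plus its length, and $d_{ir}=0$. The limit $u_{ir}$ is zero for clients outside the walk. For a client on an edge, it can be the number of traversals of that edge.

With at most $p$ columns allowed, the dual CG program is

$$\max\Big\{\mathbf b^\top\mathbf y-p\mu\ :\ \mathbf a^\top\mathbf y-\mu\le c_r+\sum_i a_id_{ir}\ \ \forall (r,\mathbf a),\quad \mathbf y\ge\mathbf 0,\ \mu\ge0\Big\}. \tag{2.1}$$

We denote its value by $LB_{\rm CG}(p)$. If there is no limit on the number of columns, we set $\mu=0$ and omit $p$.

Now let $\mathcal F$ be a list of DFFs. An *$\mathcal F$-column* is a pair $(r,\mathbf a)$ with $\mathbf a$ real and

$$0\le a_i\le u_{ir}\ \ \forall i,\qquad \sum_i a_if(q_i)\le1\ \ \forall f\in\mathcal F. \tag{2.2}$$

Let $LB_{\mathcal F}(p)$ be the value of (2.1) when its constraints are imposed for all $\mathcal F$-columns. This is the best bound whose validity follows linearly from the service limits and from $(\star)$ for the listed functions. It allows any distance terms, and any multipliers on each support.

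The dual solutions of [12, Proposition 1] and [12, Theorem 2 with $\beta=0$] are of this kind, with $|\mathcal F|=1$. The mixed CG-DFF bounds of [12] are not, because they price some variables exactly.

We write $LB_{\rm DFF}$ for $LB_{\mathcal F}$ when $\mathcal F$ contains all DFFs. Thus $LB_{\mathcal F}\le LB_{\rm DFF}\le LB_{\rm CG}$. The quantity reported in Table 1 is the following.

**Definition.** $N(Q,\rho)$ is the least $K$ such that every instance with capacity $Q$ admits a list $\mathcal F$ of at most $K$ DFFs with $LB_{\mathcal F}\ge\rho\,LB_{\rm DFF}$. The list may depend on the instance.

### 2.2. Accurate Lists and a Basic Bound

For a vector $\mathbf v\in\mathbb R_+^Q$ of multiplicities, write $\mathbf v\cdot f=\sum_x v_xf(x)$. By LP duality, the Gilmore–Gomory bound of $\mathbf v$ is $BP(\mathbf v)=\max_f\mathbf v\cdot f$, the maximum being over all DFFs. A list $\mathcal F$ is *$\rho$-accurate* if

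$$\max_{f\in\mathcal F}\mathbf v\cdot f\ge\rho\,BP(\mathbf v)\qquad\forall\,\mathbf v\ge\mathbf 0.$$

Let $N_0(Q,\rho)$ be the least size of such a list.

The master knapsack polytope $\mathcal K$ is the convex hull of the multiplicity vectors of all patterns. It is down-closed, so negative coefficients in a valid inequality can be replaced by zeros. Hence $N_0(Q,\rho)$ is also the least number of inequalities, besides non-negativity, that define a set between $\mathcal K$ and $\mathcal K/\rho$.

**Proposition 1.** *If $\mathcal F$ is $\rho$-accurate, then every instance satisfies*

$$LB_{\mathcal F}\ge\rho\,LB_{\rm DFF}\qquad\text{and}\qquad LB_{\mathcal F}(p)\ge\rho\,LB_{\rm DFF}(p/\rho).$$

*In particular, $N(Q,\rho)\le N_0(Q,\rho)$. If all $c_r$ are zero, then $LB_{\mathcal F}(p)\ge LB_{\rm DFF}(p/\rho)$. If all $u_{ir}$ are $0$ or $\infty$, then $LB_{\rm DFF}=LB_{\rm CG}$, with or without a limit $p$.*

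*Proof.* Let $(r,\mathbf a)$ be an $\mathcal F$-column, and put $v_x=\sum_{i:q_i=x}a_i$. Accuracy gives $BP(\mathbf v)\le1/\rho$, so $\rho\mathbf a$ satisfies (2.2) for all DFFs. Any $(\mathbf y,\mu)$ feasible for $LB_{\rm DFF}$ therefore satisfies

$$\rho\,\mathbf a^\top\mathbf y-\mu\le c_r+\rho\sum_ia_id_{ir}.$$

It follows that $(\rho\mathbf y,\mu)$ is feasible for $LB_{\mathcal F}$. If all $c_r$ vanish, so is $(\mathbf y,\mu/\rho)$. This proves the inequalities.

For the last claim, fix $r$ and restrict attention to the clients with $u_{ir}=\infty$. The convex hull of the columns on $r$ is down-closed. It is thus described by $\mathbf a\ge\mathbf0$ and inequalities $\boldsymbol\pi^\top\mathbf a\le1$ with $\boldsymbol\pi\ge\mathbf0$. Each of these is implied by the DFF $f(x)=\max\{\pi_i:q_i=x\}$, with $\max\emptyset=0$. So (2.2), taken over all DFFs, describes this convex hull. ∎

All our upper bounds will be proved for $N_0$ and all our lower bounds for $N$. Table 1 therefore holds for both.

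We need two standard facts. Every DFF is dominated by a *maximal* one, that is, one not dominated by another DFF. The properties below are well known [3, 4].

**Lemma 1.** *A maximal DFF is non-decreasing and satisfies $f(x)+f(Q-x)=1$ for all $x$.*

*Proof.* The function $x\mapsto\max\{\sum f(x_i):\sum x_i\le x\}$ is a DFF that dominates $f$, so it equals $f$. Hence $f$ is non-decreasing and superadditive. Each $x\ge1$ belongs to a pattern for which $(\star)$ is tight, since otherwise $f(x)$ could be increased. The other items of that pattern contribute at most $f(Q-x)$, so $f(x)+f(Q-x)\ge1$. The reverse inequality is $(\star)$. The case $x=0$ is the same as $x=Q$. ∎

We write $\Delta f(x)=f(x)-f(x-1)$. For a maximal $f$, these increments are non-negative and sum to 1.

The second fact is the small-item argument of Fernandez de la Vega and Lueker [8].

**Lemma 2.** *Suppose $\mathcal F$ contains the identity $f_{\rm iden}(x)=x/Q$. Suppose also that for each maximal DFF $f$, some $g\in\operatorname{conv}\mathcal F$ satisfies $g(x)\ge\rho f(x)$ for all $x>(1-\rho)Q$. Then $\mathcal F$ is $\rho$-accurate.*

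*Proof.* By continuity we may assume that $\mathbf v$ is rational. Let $\mathbf v'$ be its restriction to the sizes above $(1-\rho)Q$. For $k$ such that $k\mathbf v$ is integer, pack $k\mathbf v'$ in at most $k\,BP(\mathbf v')+Q$ bins by rounding up a basic solution. Add the other items by First Fit. Either no bin is added, or all bins but one have load above $\rho Q$. Letting $k\to\infty$ gives

$$\rho\,BP(\mathbf v)\le\max\{\rho\,BP(\mathbf v'),\ \mathbf v\cdot f_{\rm iden}\}.$$

By hypothesis, both terms are at most $\max_{f\in\mathcal F}\mathbf v\cdot f$. ∎

A single function is $\rho$-accurate exactly when it dominates $\rho/\lfloor Q/x\rfloor$. Over all $Q$, its best accuracy is therefore the inverse of the harmonic constant $1.691\ldots$ of [10]. A second function raises this to $2/3$, by a variant of the classical argument for this ratio.

**Proposition 2.** $N_0(Q,2/3)\le2$.

*Proof.* Let $g$ be $0$ on $[0,Q/3]$, $1/3$ on $(Q/3,Q/2]$, and $2/3$ above $Q/2$. A pattern has at most two items above $Q/3$ and at most one above $Q/2$, so $g$ is a DFF. Every DFF $f$ satisfies $f\le1/2$ up to $Q/2$, so $g\ge\frac23f$ above $Q/3$. Apply Lemma 2 to $\{f_{\rm iden},g\}$. ∎

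## 3. Lists with Few Parameters

### 3.1. Rounding a DFF to a Bounded Number of Steps

Fix an integer $M\ge2$ and call a size *large* if it exceeds $Q/(M+1)$. A pattern of large sizes has at most $M$ items.

Let $\mathcal P$ be a partition of $[0..Q]$ into intervals, called *cells*. Write $x^-$ for the left end of the cell of $x$. The *slack* of a pattern is $\sigma=Q-\sum_ix_i^-\ge0$. The *oscillation* of a non-decreasing function on a cell is the difference between its values at the two ends.

Consider the DFFs that vanish outside the large sizes and are constant on the large sizes of each cell. They form a polytope, whose vertex set we denote by $\mathcal S(\mathcal P)$.

**Lemma 3.** *Let $\mathcal P$ have at most $\kappa$ cells.*

*(a) $|\mathcal S(\mathcal P)|$ is bounded by a function of $\kappa$ and $M$.*

*(b) $\mathcal P$ has a refinement $\mathcal P^*$, with a number of cells bounded by a function of $\kappa$ and $M$, that has the following property. Let $x^+$ be the right end of the cell of $x$ in $\mathcal P^*$. In every pattern of at most $M$ items, with slack $\sigma$ relative to $\mathcal P$, each item satisfies $x_i^+-x_i\le\sigma/M^2$.*

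*Proof.* (a) The polytope has at most $\kappa$ variables. Besides non-negativity, it has at most $(\kappa+1)^M$ distinct constraints.

(b) The slack takes at most $(\kappa+1)^M$ values. For each such value $\sigma$ and each cell with left end $e$, split the cell just after the points $\lfloor e+l\sigma/M^2\rfloor$, $l\in[0..M^2]$, that it contains. Every item satisfies $x_i^-\le x_i\le x_i^-+\sigma$, and the claim follows. ∎

The next lemma shows that a single item can pay for rounding up all the others.

**Lemma 4.** *Let $f$ be a non-decreasing DFF, and let $x_1,\dots,x_k$ be a pattern with $k\le M$ and slack $\sigma$. Let $\bar x_i\in[x_i..Q]$ satisfy $\bar x_i-x_i\le\sigma/M^2$. Then either $\sum_if(\bar x_i)\le1$, or some index $j$ satisfies*

$$\bar x_j-x_j^->\sigma/M\qquad\text{and}\qquad\sum_if(\bar x_i)\le1+f(\bar x_j)-f(x_j^-).$$

*Proof.* If $\sum\bar x_i\le Q$, apply $(\star)$. Otherwise $\sum(\bar x_i-x_i^-)>\sigma$, so $\bar x_j-x_j^->\sigma/M$ for some $j$. We also have $\sum\bar x_i\le Q+\sigma/M$. Replacing $\bar x_j$ by $x_j^-$ thus brings the sum below $Q$, and $(\star)$ applies. ∎

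**Corollary 1.** *Let $f$ be a maximal DFF with oscillation at most $1/M$ on every cell of $\mathcal P$. Then some $g\in\operatorname{conv}\mathcal S(\mathcal P^*)$ satisfies $g\ge\frac M{M+1}f$ on the large sizes.*

*Proof.* Set $g(x)=\frac M{M+1}f(x^+)$ for large $x$, and $g(x)=0$ otherwise. By Lemmas 3(b) and 4, $g$ is a DFF. ∎

### 3.2. A List with $t$ Parameters

A *cut at $\lambda$* separates $\lambda-1$ from $\lambda$. For a set $A$ of integers, let $\mathcal P(A)$ be the partition with cuts at $\lambda$ and $Q-\lambda+1$ for all $\lambda\in A\cup\{\lceil Q/2\rceil\}$. It is invariant under $x\mapsto Q-x$. By Lemma 1, a maximal DFF has the same oscillation on two mirror cells.

**Theorem 1.** *For every fixed integer $t\ge0$, we have $N_0\big(Q,\frac{2t+2}{2t+3}\big)=O(Q^t)$.*

*Proof.* Take $M=2t+2$. The list consists of $f_{\rm iden}$ and the sets $\mathcal S(\mathcal P(A)^*)$ for all $A\subseteq[1..Q]$ with $|A|\le t$. It has $O(Q^t)$ members by Lemma 3.

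Given a maximal $f$, let $\lambda_j=\min\{x:f(x)\ge j/M\}$ for $j\in[1..t]$. Below $Q/2$ we have $f\le1/2=(t+1)/M$. So $f$ has oscillation at most $1/M$ on every cell of $\mathcal P(\{\lambda_1,\dots,\lambda_t\})$. Corollary 1 and Lemma 2 complete the proof. ∎

### 3.3. Reaching $6/7$ with One Size Parameter

Theorem 1 uses two parameters $\lambda_1,\lambda_2$ to reach $6/7$. We now remove one of them. The idea is to examine each parameter at the scale where it cannot be predicted from the other. At that scale, the only critical patterns are pairs of nearly complementary sizes. These pairs can be handled by averaging functions that each know one parameter precisely.

**Theorem 2.** $N_0(Q,6/7)=O(Q\log^2Q)$.

*Proof.* Take $M=6$. Let $f$ be a maximal DFF, and put $\lambda_\nu=\min\{x:f(x)\ge\nu/6\}$ for $\nu\in\{1,2\}$. Then $1\le\lambda_1\le\lambda_2\le\lceil Q/2\rceil$. Define

$$D_\nu=\min\big\{|i_1\lambda_1+i_2\lambda_2-lQ/2|\ :\ i_1,i_2\in[-6..6],\ i_\nu\ne0,\ l\in\mathbb Z\big\}. \tag{3.1}$$

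In particular, $D_\nu$ is at most each of $Q/4$, $\lambda_\nu$, $|Q/2-\lambda_\nu|$ and $\lambda_2-\lambda_1$.

Let $w_\nu$ be the largest power of two not exceeding $\max\{1,D_\nu/100\}$. Let $W_\nu=[\alpha_\nu..\beta_\nu]$ be the interval of $w_\nu$ integers that contains $\lambda_\nu$ and starts at a multiple of $w_\nu$. We always have $D_\nu<200w_\nu$. If $w_\nu\ge2$, then $D_\nu\ge100w_\nu$.

**The list.** Call $(W_1,W_2,\tau)$ *admissible* if $W_1,W_2$ arise in this way from some maximal DFF and $\tau\in W_1\cup W_2$. For such a triple, put

$$A=\{\alpha_1,\beta_1+1,\alpha_2,\beta_2+1\},\qquad\mathcal P=\mathcal P(A),\qquad\mathcal P_\tau=\mathcal P(A\cup\{\tau\}).$$

Let $\mathcal R$ be the common refinement of $\mathcal P^*$ and $\mathcal P_\tau^*$. The list $\mathcal F$ consists of $f_{\rm iden}$ and the sets $\mathcal S(\mathcal R)$ of all admissible triples. Each triple contributes $O(1)$ functions.

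**There are $O(Q\log^2Q)$ admissible triples.** Suppose $\tau\in W_2$; the other case is symmetric. There are $O(Q\log^2Q)$ choices for $(\tau,w_1,w_2)$, and each determines $W_2$. There are $O(1)$ choices for a minimizer $(i_1,i_2,l)$ in the definition of $D_1$.

If $i_2\ne0$, then $D_2\le D_1$ and so $w_2\le w_1$. Thus $|i_2(\lambda_2-\tau)|\le6w_1$ whatever the value of $i_2$, and

$$|i_1\lambda_1+i_2\tau-lQ/2|\le206\,w_1.$$

Since $i_1\neq0$, this leaves $O(1)$ choices for $W_1$.

By Lemma 2, it remains to find $g\in\operatorname{conv}\mathcal F$ with $g\ge\frac67f$ on the large sizes. Let $J_\nu=f(\beta_\nu)-f(\alpha_\nu)$. We distinguish two cases.

**(a) $\min\{J_1,J_2\}\le1/6$.** Suppose $J_1\le1/6$, and take $\tau=\lambda_2$. A cell of $\mathcal P_\tau$ below $Q/2$ is either contained in $W_1$, or it avoids $\lambda_1$ and can contain $\lambda_2$ only as its left end. In both situations the oscillation of $f$ is at most $1/6$, and Corollary 1 applies. If $J_2\le1/6$, take $\tau=\lambda_1$ instead.

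**(b) $J_1,J_2>1/6$.** Now $w_\nu\ge2$, so $D_\nu\ge100w_\nu$ for both $\nu$. The intervals $W_1,W_2$ are therefore disjoint, non-adjacent and contained in $(0,Q/2)$. They and their mirrors $W_\nu'=Q-W_\nu$ are four cells of $\mathcal P$, which we call *steep*. The oscillations below $Q/2$ sum to at most $1/2$. Every other cell thus has oscillation at most

$$J_0=\tfrac12-J_1-J_2<\tfrac16.$$

If $x$ lies in a steep cell, let $\bar x$ be the right end of that cell. Otherwise let $\bar x=x^+$, taken in $\mathcal P^*$. A *critical pair* is a pattern of two items, one in $W_\nu$ and one in $W_\nu'$ for the same $\nu$. We claim that

$$\sum_if(\bar x_i)\le1+J_0\quad\text{for every pattern of large sizes other than a critical pair.} \tag{3.2}$$

If no item is in a steep cell, this follows from Lemmas 3(b) and 4. Suppose that some item is.

Say that $x$ is *attached to $\lambda_\nu$* if $x^-\in\{\alpha_\nu,\beta_\nu+1\}$. Say that it is *attached to $Q-\lambda_\nu$* if $x^-\in\{Q-\beta_\nu,Q-\alpha_\nu+1\}$. In both situations, $x^-$ is within $w_\nu$ of the point of attachment. For any other item, $x^-$ is within 1 of $0$ or $Q/2$.

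Among the indices $\nu$ for which some item is attached to $\lambda_\nu$ or $Q-\lambda_\nu$, choose one with the largest $w_\nu$, and write $w=w_\nu$. The slack $\sigma$ is then within $6w$ of a number $lQ/2-i_1\lambda_1-i_2\lambda_2$. Here $i_j$ is the number of items attached to $\lambda_j$ minus the number attached to $Q-\lambda_j$.

- Suppose $i_\nu\ne0$. Then (3.1) gives $\sigma\ge D_\nu-6w\ge94w$. Every item in a steep cell satisfies $\bar x_i-x_i^-<w<\sigma/36$. So Lemma 4 applies, and its index $j$ cannot belong to a steep cell. This gives (3.2).
- Suppose $i_\nu=0$. Then one item is attached to $\lambda_\nu$ and another to $Q-\lambda_\nu$. Together they leave at most $2w\le Q/200$ of the capacity, so there is no third item. Of the four possible pairs of left ends, only $(\alpha_\nu,Q-\beta_\nu)$ has sum at most $Q$. The pattern is therefore a critical pair.

This proves (3.2).

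Now fix $\nu$, let $\bar\nu=3-\nu$, and take $\tau\in[\alpha_\nu+1..\beta_\nu]$. On $W_\nu$, let $f_\tau(x)$ be $f(\alpha_\nu)$ for $x<\tau$ and $f(\beta_\nu)$ for $x\ge\tau$. On $W_\nu'$, let $f_\tau(x)=1-f_\tau(Q-x)$. Define $g_\tau$ to vanish outside the large sizes, and for large $x$ set

$$g_\tau(x)=\begin{cases}f_\tau(x)/(1+J_0)&\text{if }x\in W_\nu\cup W_\nu',\\ f(\bar x)/(1+J_{\bar\nu})&\text{if }x\in W_{\bar\nu}\cup W_{\bar\nu}',\\ f(\bar x)/(1+J_0)&\text{otherwise.}\end{cases}$$

**The function $g_\tau$ is a DFF.** Since $J_{\bar\nu}>J_0$, we have $g_\tau(x)\le f(\bar x)/(1+J_0)$ everywhere. So (3.2) settles all patterns except the critical pairs.

- For a critical pair $(x,x')\in W_\nu\times W_\nu'$, the inequality $x\le Q-x'$ gives $f_\tau(x)+f_\tau(x')=1+f_\tau(x)-f_\tau(Q-x')\le1$.
- For a critical pair in $W_{\bar\nu}\times W_{\bar\nu}'$, the numerators sum to $f(\beta_{\bar\nu})+f(Q-\alpha_{\bar\nu})=1+J_{\bar\nu}$.

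Moreover, $g_\tau$ is constant on the large sizes of each cell of the partition $\mathcal R$ of $(W_1,W_2,\tau)$. Hence $g_\tau\in\operatorname{conv}\mathcal F$.

**Averaging.** Choose $\nu$ uniformly, and then choose $\tau$ with probability $\Delta f(\tau)/J_\nu$. Given $\nu$, the mean of $f_\tau$ is $f$ on $W_\nu\cup W_\nu'$. Let $g$ be the mean of $g_\tau$ over both choices.

For a large $x$ outside the steep cells, $g(x)\ge f(x)/(1+J_0)\ge\frac67f(x)$. For a large $x\in W_\nu\cup W_\nu'$, convexity gives

$$g(x)\ \ge\ \frac{f(x)}2\Big(\frac1{1+J_0}+\frac1{1+J_\nu}\Big)\ \ge\ \frac{f(x)}{1+(J_0+J_\nu)/2}\ \ge\ \frac67f(x),$$

because $J_0+J_\nu=\frac12-J_{\bar\nu}<\frac13$. ∎

## 4. A List for Arbitrary Accuracy

The constant in Theorem 1 grows very fast with $t$. To obtain an estimate that is uniform in $\varepsilon$ and $Q$, we replace steps by concave pieces. We use the following result.

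**Bronshtein's theorem [2].** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1]$, there is a set of at most $\exp(C\delta^{-1/2})$ functions such that every concave 1-Lipschitz function $[0,1]\to[0,1]$ is within uniform distance $\delta$ of one of them.*

**Theorem 3.** *For all $Q\ge1$ and $0<\varepsilon<1$, we have $\log N_0(Q,1-\varepsilon)=O\big(\varepsilon^{-1}\log(2+\varepsilon Q)\big)$, with an absolute constant.*

*Proof.* Let $M=\lceil3/\varepsilon\rceil$ and $R=2+Q/M$. Given a maximal DFF $f$, split $[0..Q]$ into the intervals

$$I_j=\{x:\lfloor Mf(x)\rfloor=j\},\qquad j\in[0..M].$$

There are at most $\binom{Q+1+M}{M}\le(eR)^M$ possible splittings. Below, we ignore the empty intervals.

On each $I_j$, let $\hat f$ be the least concave majorant of $f$, viewed as a piecewise linear function of a real variable. It is non-decreasing, it takes values in $[j/M,(j+1)/M]$, and it equals $f$ at the ends of its linear pieces.

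**Every pattern satisfies $\sum\hat f(x_i)\le1+1/M$.** This is a one-dimensional Shapley–Folkman argument [15]. Let each $x_i$ vary within a linear piece that contains it, keeping $\sum x_i$ fixed. The linear function $\sum\hat f(x_i)$ is maximized at a vertex of this region. At a vertex, all coordinates but at most one are ends of pieces. Move the exceptional coordinate down to the left end of its piece, losing at most $1/M$. The resulting integers have sum at most $Q$, and $\hat f=f$ at all of them. Now apply $(\star)$.

**Approximating $\hat f$.** Let $I_j$ have left end $e_j$ and $\ell_j$ elements. Split it into the point $e_j$ and the blocks $I_j\cap[e_j+2^s,e_j+2^{s+1})$ for $s\ge0$. This gives at most $2+\log_2\ell_j$ non-empty parts.

On block $s$, concavity bounds the slope of $\hat f$ by $1/(M2^s)$. After rescaling the block to $[0,1]$, the function $M\hat f-j$ is therefore concave and 1-Lipschitz, with values in $[0,1]$. A one-point part is treated as a constant function.

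Apply Bronshtein's theorem to each part with $\delta=(j+1)/(2M)$. Shift the approximation up by $\delta$ and undo the scaling. We obtain a function $g$ with

$$\hat f\le g\le\hat f+\frac{j+1}{M^2}\quad\text{on }I_j. \tag{4.1}$$

Consider a pattern of sizes above $Q/M$, with $x_i\in I_{j_i}$. It has fewer than $M$ items, and $\sum j_i\le M$ by $(\star)$. So (4.1) gives $\sum g(x_i)\le1+3/M$.

Put $\rho=M/(M+3)\ge1-\varepsilon$. The function equal to $\rho g$ above $Q/M$ and to zero elsewhere is a DFF, and it dominates $\rho f$ above $Q/M$. Since $(1-\rho)Q\ge Q/M$, Lemma 2 shows that these functions and $f_{\rm iden}$ form a $\rho$-accurate list.

**Counting.** Let $\omega_j=\sqrt{M/(j+1)}$. For a given splitting, the logarithm of the number of possible functions $g$ is $O\big(\sum_j\omega_j(1+\ln\ell_j)\big)$. We have

$$\ln\ell_j\le\ln R+\ln\omega_j+\frac{\ell_j}{R\,\omega_j}.$$

Furthermore,

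$$\sum_j\omega_j=O(M),\qquad\sum_j\omega_j\ln\omega_j\le2\sum_j\omega_j^{3/2}=O(M),\qquad\sum_j\frac{\ell_j}R\le M.$$

Including the choice of the splitting, the list has $\exp O(M\log R)$ members. ∎

## 5. Instances that Require Many Functions

### 5.1. Routing and Location Instances Made of Villages

Our instances consist of separated groups of clients, called *villages*. A village is described by a rational vector $\mathbf v\ge\mathbf0$ of multiplicities and a DFF $f_{\mathbf v}$. For a list $\mathcal F$, put

$$X_{\mathbf v}=\max\Big\{1,\ \max_{h\in\mathcal F}\mathbf v\cdot h\Big\}.$$

**Lemma 5.** *For every finite family $\mathcal V$ of villages, there are an integer $H\ge1$, a location instance on a line and a routing instance on a star with the following property. In both instances all $b_i$ equal 1, and every list $\mathcal F$ satisfies*

$$LB_{\rm DFF}\ge H\sum_{\mathbf v\in\mathcal V}\mathbf v\cdot f_{\mathbf v},\qquad LB_{\mathcal F}\le H\sum_{\mathbf v\in\mathcal V}X_{\mathbf v}. \tag{5.1}$$

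*This holds whether the non-zero service limits are $1$ or $\infty$.*

*Proof.* Choose $H$ so that all vectors $H\mathbf v$ are integer. Village $\mathbf v$ contains $Hv_x$ clients of quantity $x$, all at one point.

- For location, place the villages at distinct integer points of a line, and take $F=1$.
- For routing, place them at distinct leaves of a star centered at the depot, with edges of length $1/2$, and take $F=0$.

Give each client $i$ of village $\mathbf v$ the value $y_i=f_{\mathbf v}(q_i)\le1$. If $\mathbf a$ satisfies (2.2) for all DFFs, then each village contributes at most 1 to $\mathbf a^\top\mathbf y$. A route that visits $k$ villages costs at least $k$. At a median, the fixed cost pays for the local village, and every other client has $y_i\le1\le d_{ir}$. So $\mathbf y$ is feasible for $LB_{\rm DFF}$, which proves the first inequality.

For the second, set $a_i=1/(HX_{\mathbf v})\le1$ on village $\mathbf v$ and $a_i=0$ elsewhere. On the median at this village, or on the route that visits only this village, we obtain an $\mathcal F$-column of cost 1. Its constraint bounds the sum of the $y_i$ in the village by $HX_{\mathbf v}$. ∎

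The construction also applies to `Capacitated` $p$-`Median`. With $F=0$, the same columns give $LB_{\mathcal F}(p)=0$ whenever $p\ge H\sum X_{\mathbf v}$. On the other hand, the same $\mathbf y$ with $\mu=1$ gives $LB_{\rm DFF}(p)\ge H\sum\mathbf v\cdot f_{\mathbf v}-p$. A short list can thus yield zero when the CG bound is positive, which explains why $p/\rho$ appears in Proposition 1.

When we use (5.1) below, we assume that the listed functions are maximal. Replacing them by maximal ones can only increase the numbers $X_{\mathbf v}$.

### 5.2. The Thresholds $2/3$ and $6/7$

**Theorem 4.** *Fix an integer $k\ge2$ and a number $\rho$ with $\frac{2^k-2}{2^k-1}<\rho\le1$. Then $N(Q,\rho)=\Omega(Q^{k-1})$ as $Q\to\infty$. In particular, $\rho>2/3$ requires $\Omega(Q)$ functions and $\rho>6/7$ requires $\Omega(Q^2)$.*

*Proof.* Take one village for each integer sequence $x_1<\dots<x_k$ such that

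$$x_{j+1}\le2x_j\ \ \forall j<k,\qquad x_k>Q/2,\qquad\sum_jx_j=Q+1.$$

The village contains each $x_j$ once. The inequalities hold strictly around a geometric progression with ratio slightly below 2, so $|\mathcal V|=\Omega(Q^{k-1})$.

Let $f_{\mathbf v}(x_j)=2^{j-1}/(2^k-2)$, with $f_{\mathbf v}=0$ elsewhere. To check $(\star)$, take a pattern made of these sizes. Repeatedly replace two copies of $x_j$, for $j<k$, by one copy of $x_{j+1}$. This preserves the value and does not increase the load. At the end, each $x_j$ occurs at most once. They cannot all occur, so the value is at most 1. Thus $f_{\mathbf v}$ is a DFF, and $\mathbf v\cdot f_{\mathbf v}=(2^k-1)/(2^k-2)$.

Define $\eta>0$ by $\rho\,(2^k-1)/(2^k-2)=1+2\eta$, and let $h$ be a maximal DFF. Decreasing any one $x_j$ by 1 gives a pattern, so

$$\mathbf v\cdot h\le1+\min_j\Delta h(x_j)\le2.$$

At most $1/\eta$ sizes satisfy $\Delta h\ge\eta$, and a village is determined by $x_1,\dots,x_{k-1}$. Hence $\mathbf v\cdot h>1+\eta$ for at most $\eta^{1-k}$ villages. For a list of $K$ functions,

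$$\sum_{\mathbf v}X_{\mathbf v}\le(1+\eta)|\mathcal V|+K\eta^{1-k}.$$

By (5.1), the inequality $LB_{\mathcal F}\ge\rho\,LB_{\rm DFF}$ requires this sum to be at least $(1+2\eta)|\mathcal V|$. So $K\ge\eta^k|\mathcal V|$. ∎

### 5.3. Perturbed Staircases

Theorem 4 only forces $\Omega(\log(1/\varepsilon))$ parameters for accuracy $1-\varepsilon$. To force $\Omega(1/\varepsilon)$, we perturb the steps of a staircase function independently. The unperturbed staircase is essentially the function of Vanderbeck [16], in the symmetric form used in [12].

Each village will contain pairs that overflow by one unit, which reward jumps at the perturbed positions. It will also contain triples that fill the capacity exactly, which penalize large jumps.

**The triples.** Choose $x,y$ independently and uniformly in $\mathbb Z_Q$, and let $z=-x-y$. Represent all three in $[0..Q-1]$, so that their sum is $0$, $Q$ or $2Q$. If it is $2Q$, replace them by $Q-x,Q-y,Q-z$. If it is $0$, replace them by $Q,0,0$. The resulting random triple has sum $Q$. Let $\mathbf v^0$ be the expected multiplicity vector of its non-zero sizes.

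For a maximal DFF $h$, put $\varphi(x)=h(x)-x/Q$ and $\|\varphi\|=\frac1Q\sum_{x=0}^{Q-1}|\varphi(x)|$.

**Lemma 6.** *For every maximal DFF $h$:*

*(a) $\mathbf v^0\cdot h\le1-\|\varphi\|$.*

*(b) For every $T\subseteq[1..Q]$ and every integer $L\ge1$,*

$$\sum_{x\in T}\Delta h(x)\le\frac{|T|L}Q+\frac{2Q\|\varphi\|}L.$$

*Proof.* (a) We average as in linearity testing [1]. By Lemma 1, $\varphi(0)=\varphi(Q)=0$ and $\varphi(Q-x)=-\varphi(x)$. So $\varphi$ is an odd function on $\mathbb Z_Q$, and it has mean zero.

By $(\star)$, the value of the random triple under $h$ is at most 1. In all three cases it differs from 1 by $|\varphi(x)+\varphi(y)+\varphi(z)|$. Given $x$, both $y$ and $z$ are uniform. The conditional mean of this absolute value is therefore at least $|\varphi(x)|$. Averaging over $x$ gives (a).

(b) On some residue class modulo $L$, the sum of $|\varphi|$ over $[0..Q-1]$ is at most $Q\|\varphi\|/L$. The points of this class, together with $0$ and $Q$, split $(0,Q]$ into blocks $(\alpha,\beta]$ of length at most $L$. The increments of $h$ on such a block sum to at most $L/Q+|\varphi(\alpha)|+|\varphi(\beta)|$. At most $|T|$ blocks meet $T$, and each point is an end of at most two blocks. ∎

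**Theorem 5.** *There are absolute constants $c>0$ and $Q_0$ such that, for all $Q\ge Q_0$ and $1/Q\le\varepsilon\le1/4$,*

$$\log N(Q,1-\varepsilon)\ge c\,\varepsilon^{-1}\log(2+\varepsilon Q).$$

*Proof.* Put $\gamma=10^{-7}$. If $\varepsilon>\gamma/6$, the claim follows from $N(Q,1-\varepsilon)\ge N(Q,3/4)=\Omega(Q)$. Otherwise, choose an odd integer $n=2m+1$ in $[\gamma/(2\varepsilon),\gamma/\varepsilon]$. Then $n\ge3$, and the spacing $S=Q/n$ satisfies $S\ge10^7\varepsilon Q\ge10^7$.

**The staircases.** For each $j\in[1..m]$, fix a set $\Theta_j$ of $U=\lfloor S/8\rfloor\ge S/9$ integers in $[jS+S/8,\ jS+S/4]$. For $\theta\in\Theta_1\times\dots\times\Theta_m$, put $\theta_{n-j}=Q+1-\theta_j$. Then

$$\theta_1<\dots<\theta_m<Q/2<\theta_{m+1}<\dots<\theta_{n-1}\le Q,$$

and $|\theta_j-jS|\le S/4$ for all $j$. Define

$$f_\theta(x)=\frac{|\{j\in[1..n-1]:\theta_j\le x\}|}{n-1}.$$

To show that $f_\theta$ is a DFF, it suffices to check that $\sum j_i\ge n$ implies $\sum\theta_{j_i}>Q$, for indices $j_i\in[1..n-1]$. There are at least two such indices, and four cases:

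- If no index exceeds $m$, use $\theta_j>jS$.
- If two indices exceed $m$, use $\theta_{m+1}>Q/2$.
- If exactly one index $j$ exceeds $m$ and there is exactly one other index, the sum is at least $\theta_j+\theta_{n-j}=Q+1$.
- If exactly one index exceeds $m$ and there are at least two others, the sum is at least $nS+(1-S/4)+2S/8>Q$.

Moreover, $f_\theta(x)=j/(n-1)$ implies $x\le(j+5/4)S$. Hence $f_\theta(x)\ge x/Q-5/(4n)$ for all $x$, and $\mathbf v^0\cdot f_\theta\ge1-4/n$.

**The villages.** For each $\theta$, let $\mathbf v^\theta$ consist of $\frac n{16}\mathbf v^0$ and one further copy of each of $\theta_1,\dots,\theta_{n-1}$. Its function is $f_\theta$. With $B=m+n/16$, we obtain

$$\mathbf v^\theta\cdot f_\theta\ge\frac n2+\frac n{16}-\frac14=B+\frac14. \tag{5.2}$$

**One function serves few villages well.** Let $h$ be a maximal DFF. By Lemma 1, $h(\theta_j)+h(\theta_{n-j})=1+\Delta h(\theta_j)$. Lemma 6(a) then gives

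$$\mathbf v^\theta\cdot h\le B+\sum_{j=1}^m\Delta h(\theta_j)-\frac n{16}\|\varphi\|\le B+1. \tag{5.3}$$

Call $x$ a *jump* of $h$ if $\Delta h(x)\ge1/(8n)$. There are at most $8n$ jumps. Let $T$ be the set of jumps among $\theta_1,\dots,\theta_m$. The other $\theta_j$ contribute less than $1/16$ to the sum in (5.3).

Apply Lemma 6(b) with $L=\lceil32S\rceil$, so that $2Q/L\le n/16$ and $L/Q\le33/n$. The terms in $\|\varphi\|$ cancel, leaving

$$\mathbf v^\theta\cdot h\le B+\frac1{16}+\frac{33|T|}n.$$

Thus $\mathbf v^\theta\cdot h\le B+1/8$ unless $|T|\ge t_0$, where $t_0=\lceil n/528\rceil$.

The sets $\Theta_j$ are disjoint. So the fraction of villages with $|T|\ge t_0$ is at most

$$\binom{8n}{t_0}U^{-t_0}\le\Big(\frac{4224\,e}U\Big)^{t_0}\le(90\,\varepsilon Q)^{-t_0}.$$

**Conclusion.** Consider a list of $K\le(2\varepsilon Q)^{t_0}$ functions. The fraction of villages with $X_{\mathbf v}>B+1/8$ is at most $45^{-t_0}<1/32$. By (5.3), the average of $X_{\mathbf v}$ is therefore at most $B+5/32$.

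On the other hand, $B+1/4\le n$ and $\varepsilon n\le\gamma$, so $(1-\varepsilon)(B+1/4)>B+5/32$. By (5.1) and (5.2), the list gives $LB_{\mathcal F}<(1-\varepsilon)LB_{\rm DFF}$.

It follows that $N(Q,1-\varepsilon)>(2\varepsilon Q)^{t_0}$. Finally, $t_0\ge\gamma/(1056\,\varepsilon)$ and $(2\varepsilon Q)^2\ge2+\varepsilon Q$, which proves the theorem. ∎

## 6. Conclusions

With equal column costs, one data-dependent DFF is as strong as the Gilmore–Gomory bound. With distances in the costs, choosing the functions after seeing the data no longer changes the orders of growth in Table 1. For one capacity constraint and no limit on the number of columns, two functions guarantee $2/3$ of the bound given by all DFFs. No list of $o(Q)$ functions guarantees a larger constant, and this includes any fixed collection such as the one tried in [12]. Nearly linear lists reach exactly $6/7$. For fixed $\varepsilon\le1/4$, accuracy $1-\varepsilon$ takes $Q^{\Theta(1/\varepsilon)}$ functions.

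These results count functions; they do not bound running times. The constants in Sections 3 and 4 are large, and we do not propose those lists for computation. We have not determined whether the factor $\log^2Q$ in Theorem 2 is necessary. The best accuracy of lists with $O(Q^2)$ members also remains open: Theorems 1 and 4 place it between $6/7$ and $14/15$.
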